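# Filter-Based Data-Driven Stabilization of Two-Output LTI Systems Can Require an Exponential Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of a design by Bosso, Borghesi, Iannelli, Yi, and Notarstefano, which stabilizes a continuous-time linear system by filtering noisy input–output data and solving a linear matrix inequality (LMI). The design needs a bound on the filtered measurement noise, whose computation was left open for multi-output plants. We consider plants of order $n\ge2$ whose denominator matrix at $s=0$ is nonsingular and has two real eigenvalues of different moduli. If the noise allowance exceeds the actual noise by an explicit margin, no bound valid for all consistent plants makes the LMI feasible, even if the poles are known. Moreover, the convex hull of the consistent models contains an unstabilizable one.

We then construct two decoupled unstable channels whose time scales differ by a fixed factor $M>1$. In every experiment from rest, a design that encloses the consistent coefficients in a convex set needs a signal-to-noise ratio $\Omega(M^n/n^2)$. On one explicit, sufficiently long experiment, a ratio $O(n^2M^n)$ suffices for the LMI with a suitable filter and a noise bound computed from the data. On the same experiment, a ratio $O(n^6)$ suffices for a single static gain to stabilize all consistent models.

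## I. Introduction

Direct data-driven control computes a controller from measured trajectories [2], [3]. When the data are noisy, the usual route is to enclose the unknown parameters in a matrix ellipsoid and to stabilize the whole ellipsoid through one LMI [4], [5]. Such LMIs are necessary and sufficient for quadratic stabilization of the ellipsoid. This leaves open how much is lost when the ellipsoid replaces the set of plants that could have produced the data.

In discrete time, input–output data with equation errors are treated in [6]. Measurement errors are handled in [7] for input–state data and in [8] for input–output data.

In continuous time, filters and non-minimal realizations give derivative-free output-feedback designs [9], [10], [11]. An operator approach covers input–output data with equation errors [12] and input–state data with measurement errors [13]. The design in [1] admits measurement noise on the output, provided that a bound $\Delta$ on the *filtered* noise is known. Since the filtered noise depends on the unknown plant, this bound is not immediate. For one output, [1] derives it from a bound on the plant poles. The multi-output case is posed there as future work.

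This paper shows that the multi-output case has an obstruction that no tuning removes. We work with measurement noise only and obtain three results.

1. Under the eigenvalue condition in the abstract, a small dynamic cross-talk between two sensors sends the model coefficients to infinity without moving any pole. If the noise allowance can absorb this cross-talk, every convex set containing the consistent models contains an unstabilizable one (Theorem 1).
2. Below a noise level that can be checked on the data, a valid $\Delta$ can be computed for any number of outputs, with no prior bound on the plant (Proposition 1).
3. For a two-channel plant started from rest, the first result forces an exponential signal-to-noise ratio (SNR). On a tailored experiment, the second result attains this ratio up to a polynomial factor, while a polynomial ratio already determines a stabilizing controller (Theorem 2).

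It is classical that multivariable systems have no global continuous canonical form [14] and that a fixed parameterization can become ill-conditioned [15]. The link between data rank and uniform observability indices also appears in [8]. Our contribution is an explicit perturbation that reaches the boundary of the parameterization, its consequence for convex designs, and the matching exponential rate. Known lower bounds for identification [16], [17] and for scalar stabilization [18] concern data that lack the required information. In our example the information is present and is lost by convexification.

Section II recalls the design of [1]. Section III proves the obstruction, Section IV gives the computable noise bound, and Section V analyzes the example. Section VI concludes, and the longer proofs are collected in the Appendix.

*Notation.* We write $|\cdot|$ for Euclidean and spectral norms, $\|\cdot\|$ for the $\mathcal L_2[0,T]$ norm, and $\|\cdot\|_\infty$ for the supremum norm on the imaginary axis. The standard basis vectors are $\mathrm e_i$. A stable transfer function applied to a signal on $[0,T]$ has zero initial state. Differential equations are understood in the weak sense.

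## II. Problem Statement

A *model* of order $n$, with $m$ inputs and $p$ outputs, is a pair

$$\mathcal D(s)=I_ps^n+\sum_{k=0}^{n-1}A_ks^k,\qquad \mathcal N(s)=\sum_{k=0}^{n-1}B_ks^k .$$

We identify a model with its real coefficients. It describes the equation

$$\mathcal D(\tfrac{d}{dt})(y-v)=\mathcal N(\tfrac{d}{dt})u, \tag{1}$$

where $v$ is the measurement noise. Its realization is $\dot x=Ax+Bu$, $y=Cx+v$, with $x\in\mathbb R^{np}$ and

$$A=\begin{bmatrix}0&\cdots&0&-A_0\\ I_p&&&-A_1\\ &\ddots&&\vdots\\ &&I_p&-A_{n-1}\end{bmatrix},\quad B=\begin{bmatrix}B_0\\B_1\\ \vdots\\B_{n-1}\end{bmatrix},\quad C=\begin{bmatrix}0&\cdots&0&I_p\end{bmatrix}. \tag{2}$$

The true plant is a model with $(A,B)$ controllable. An experiment records $u,y\in\mathcal L_2[0,T]$, and a number $\delta>0$ with $\|v\|^2\le\delta$ is known. Let $\Sigma_\delta$ be the set of *consistent* models, namely those that satisfy (1) on the data for some noise of energy at most $\delta$. We use the filter-independent ratio

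$$\mathrm{SNR}:=\frac{\|u\|^2+\|Cx\|^2}{\delta}.$$

The design of [1] selects a Hurwitz matrix $\Lambda\in\mathbb R^{n\times n}$ with distinct eigenvalues and a vector $\Gamma$ with $(\Lambda,\Gamma)$ controllable. Let $f$ be the characteristic polynomial of $\Lambda$, and set

$$F=I_{p+m}\otimes\Lambda,\quad L=\begin{bmatrix}I_p\otimes\Gamma\\0\end{bmatrix},\quad G=\begin{bmatrix}0\\I_m\otimes\Gamma\end{bmatrix}.$$

The data are filtered by $\dot{\hat z}=F\hat z+Gu+Ly$ with $\hat z(0)=0$. Define

$$\chi(t)=e^{\Lambda t}\Gamma,\qquad \zeta=\operatorname{col}(\chi,\hat z),\qquad Z=\int_0^T\zeta\zeta^\top dt .$$

The entries of $f(s)(sI-\Lambda)^{-1}\Gamma$ form a basis of the polynomials of degree less than $n$. Hence

$$\mathcal D/f=I_p-H(sI-F)^{-1}L,\qquad \mathcal N/f=H(sI-F)^{-1}G \tag{3}$$

defines an affine bijection between models and matrices $H$. The entries of $\chi$ span the solutions of $f(\frac d{dt})\varphi=0$. Therefore (1) implies, for some $H_0$,

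$$y=\Theta\zeta+d,\qquad \Theta=[H_0\ \ H],\qquad d=(\mathcal D/f)v. \tag{4}$$

The design requires a matrix $\Delta$ such that

$$\int_0^Tdd^\top dt\preceq\Delta. \tag{5}$$

Let $\mathcal E$ be the set of all $\Theta$ for which $d=y-\Theta\zeta$ satisfies (5). If $Z\succ0$ and $\hat\Theta=(\int_0^Ty\zeta^\top dt)Z^{-1}$ is the least-squares estimate, then

$$(\Theta-\hat\Theta)Z(\Theta-\hat\Theta)^\top\preceq\Delta\quad\text{for all }\Theta\in\mathcal E. \tag{6}$$

The controller is $u=QP^{-1}\hat z$, where $P\succ0$ and $Q$ solve

$$\int_0^T\begin{bmatrix}Ly\\-\zeta\end{bmatrix}\begin{bmatrix}Ly\\-\zeta\end{bmatrix}^\top dt-\begin{bmatrix}L\Delta L^\top+FP+PF^\top+GQ+Q^\top G^\top&[0\ \ P]\\ [0\ \ P]^\top&0\end{bmatrix}\succ0. \tag{S}$$

The lower right block shows that (S) requires $Z\succ0$. We use [1, Thm. 1] in the following form. If $Z\succ0$ and the true plant and noise satisfy (5), then (S) is feasible if and only if there are $P\succ0$ and $K$ with

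$$(F+LH+GK)P+P(F+LH+GK)^\top\prec0\quad\text{for all }[H_0\ \ H]\in\mathcal E. \tag{7}$$

For $p=1$, [1, Prop. 1] shows that $\Delta=\delta$ satisfies (5) when the eigenvalues of $\Lambda$ are real and no smaller in modulus than the spectral radius of $A$.

We call $\Delta$ *certified* if (5) holds for every model in $\Sigma_\delta$ and every admissible noise with which that model explains the data. Our goal is to determine the SNR needed for a certified $\Delta$ to make (S) feasible, and to compare it with the SNR needed to stabilize $\Sigma_\delta$ itself.

## III. An Obstruction for Multi-Output Systems

We impose the following condition on the true plant.

**Assumption 1.** We have $n\ge2$ and $p\ge2$. The matrix $A_0$ is nonsingular and has real eigenvalues $a_1,a_2$ with $\kappa:=|a_2/a_1|>1$.

The batch reactor of [1, Sec. VI] satisfies this condition with $\kappa\approx39$. By the real Schur form, an orthogonal change of output coordinates gives

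$$\mathrm e_1^\top A_0=a_1\mathrm e_1^\top,\qquad (A_0)_{22}=a_2. \tag{8}$$

This change preserves the noise energy and acts linearly on the models, so we assume (8) from now on. We write $c_i=\mathrm e_i^\top C$. The matrix $A$ is invertible because $\det(-A)=\det A_0$.

### A. Cross-Talk Between Two Sensors

We keep $(A,B)$ fixed and change only the output matrix. For a matrix $C'$ and a Laurent polynomial row $\rho(s)=\sum_k\rho_ks^k$, define

$$\rho\star C':=\sum_k\rho_kC'A^k,\qquad \mathcal O(C'):=\operatorname{col}(C',C'A,\dots,C'A^{n-1}).$$

The operation $\star$ acts on matrices row by row, and $\mathcal D\star C=0$. We use two standard facts [19, Ch. 6].

- If $\rho$ is a polynomial row and $\rho\star C'=0$, then $\rho(s)C'=q(s)(sI-A)$ for a polynomial row $q$ of lower degree. Thus $\rho(\frac d{dt})C'x=q(\frac d{dt})Bu$.
- If $\mathcal O(C')$ is nonsingular, there is a unique monic $\mathcal D'$ of degree $n$ with $\mathcal D'\star C'=0$. Together with $\mathcal N'=\mathcal D'C'(sI-A)^{-1}B$, it forms a model whose realization is similar to $(A,B,C')$. Any polynomial row $\rho$ of degree at most $n$ with $\rho\star C'=0$ equals $\rho_n\mathcal D'$.

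Consider the output matrices

$$\tilde C:=C+\alpha\,\mathrm e_1c_2A,\qquad C_\beta:=\tilde C+\beta\,\mathrm e_2\mathrm e_1^\top\tilde CA^{-1}. \tag{9}$$

Up to input terms, the first sensor picks up the derivative of the second output, and the second picks up the integral of the first. The next lemma, proved in Appendix II-A, shows that a product $|\alpha\beta|\le1/(\kappa-1)$ suffices to leave the model class.

**Lemma 1.** Let Assumption 1 hold and let $\bar\alpha>0$. There exist real $\alpha$ and $\beta^\star$ with

$$|\alpha|\le\bar\alpha,\qquad 0<|\beta^\star|\le\frac1{\bar\alpha(\kappa-1)},$$

such that $\mathcal O(C_\beta)$ is singular if and only if $\beta=\beta^\star$. Moreover, there is a polynomial row $\ell$ of degree less than $n$, with $\ell(0)\mathrm e_2=a_1/\beta^\star$, such that

$$\sigma_\beta(s):=\big(a_1-\beta\,\ell(s)\mathrm e_2\big)\mathrm e_1^\top+s\,\ell(s)\quad\text{satisfies}\quad\sigma_\beta\star C_\beta=0\ \text{ for all }\beta. \tag{10}$$

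### B. Models Consistent with the Dataset

For the state trajectory $x$ of the experiment, define

$$\varepsilon_\star:=2\sqrt{\frac{\|c_2Ax\|\,\|c_1A^{-1}x\|}{\kappa-1}}+\frac{\|c_2x\|}{\kappa-1}. \tag{11}$$

This number does not depend on the state coordinates.

**Theorem 1.** Let Assumption 1 hold, and consider any horizon, input, and initial state.

1. If $\varepsilon_\star<\sqrt\delta$, there is a noise with $\|v\|^2<\delta$ for which (S) is infeasible for all $\Lambda$, $\Gamma$, and $\Delta$.
2. For every noise with $\|v\|+\varepsilon_\star<\sqrt\delta$, the set $\Sigma_\delta$ contains an unbounded family of controllable models having the poles of the true plant. No filter and no $\Delta$ satisfying (5) on this family make (S) feasible. In particular, no certified $\Delta$ does.
3. In the setting of item 2, two models of this family have a midpoint that is not stabilizable.

*Proof.* By (9) and Lemma 1,

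$$\|(C_{\beta^\star}-C)x\|\le\bar\alpha\|c_2Ax\|+\frac{\|c_1A^{-1}x\|/\bar\alpha+\|c_2x\|}{\kappa-1}.$$

The infimum of the right side over $\bar\alpha>0$ is $\varepsilon_\star$. Choose $\bar\alpha$ so that the left side is below $\sqrt\delta$ in item 1, and below $\sqrt\delta-\|v\|$ in items 2 and 3.

*Item 1.* Take $v=(C_{\beta^\star}-C)x$, so that $y=C_{\beta^\star}x$. The row $\rho=\sigma_{\beta^\star}/s$ is a polynomial of degree less than $n$. It is nonzero because $\rho(0)\mathrm e_2=a_1/\beta^\star$. By (10), we have $\rho(\frac d{dt})y=q(\frac d{dt})Bu$ with $\deg q<n-1$.

For any filter, $(\rho/f)y-(qB/f)u$ is a linear combination of the entries of $\hat z$ with a nonzero coefficient vector. It is annihilated by $f(\frac d{dt})$, so it is also a combination of the entries of $\chi$. Hence $Z$ is singular and (S) is infeasible.

*Item 2.* For $\beta\ne\beta^\star$, let $(\mathcal D_\beta,\mathcal N_\beta)$ be the model of $(A,B,C_\beta)$. It belongs to $\Sigma_\delta$ for $\beta$ near $\beta^\star$, since then $\|y-C_\beta x\|<\sqrt\delta$.

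The coefficient $\bar\ell$ of $s^n$ in $\sigma_\beta$ is independent of $\beta$, and $\sigma_\beta=\bar\ell\,\mathcal D_\beta$. Evaluating at $s=0$ and using $\mathcal N_\beta(0)=-\mathcal D_\beta(0)C_\beta A^{-1}B$, we obtain

$$\bar\ell\,\begin{bmatrix}\mathcal D_\beta(0)&\mathcal N_\beta(0)\end{bmatrix}=a_1\Big(1-\frac{\beta}{\beta^\star}\Big)\begin{bmatrix}\mathrm e_1^\top&-\mathrm e_1^\top\tilde CA^{-1}B\end{bmatrix}. \tag{12}$$

In particular, $\bar\ell\ne0$. As $\beta\to\beta^\star$, we have $\bar\ell\,\mathcal D_\beta(0)\to0$, while $\det\mathcal D_\beta(0)=\det(-A)$ is a nonzero constant. Thus $\mathcal D_\beta(0)$ is unbounded.

If (S) were feasible, then $Z\succ0$, and $\mathcal E$ would be bounded by (6). By (3), it could not contain the parameters of this family.

*Item 3.* Take $\beta=\beta^\star\pm t$ with $t>0$ small. By (12), the midpoint $(\mathcal D',\mathcal N')$ satisfies $\bar\ell\,[\mathcal D'(0)\ \ \mathcal N'(0)]=0$. In its realization (2), the row $[\bar\ell\ \ 0\ \cdots\ 0]$ annihilates both the state matrix and the input matrix. Hence $0$ is an uncontrollable eigenvalue. ∎

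**Remark 1.** Item 3 does not involve the filter, the shape of $\mathcal E$, or a common Lyapunov function. It rules out every design that stabilizes a convex set of coefficients containing $\Sigma_\delta$, whatever the class of controllers. It does not cover designs in other coordinates, such as state-space identification or the plant augmentation of [8].

## IV. Noise Bound Computation from the Data

For small noise, the data themselves provide a certified bound. We use the fact that $d$ is affine in the unknown parameters, an idea taken from the errors-in-variables analyses of [7], [8]. For $Z\succ0$, define

$$\Psi(s):=\begin{bmatrix}0_{n\times p}\\(sI-F)^{-1}L\end{bmatrix},\qquad \gamma:=\|Z^{-1/2}\Psi\|_\infty,\qquad \hat{\mathcal G}:=I_p-\hat\Theta\Psi .$$

**Proposition 1.** For any $p\ge1$, if $Z\succ0$ and $\gamma\sqrt\delta<1$, then the following matrix is certified:

$$\Delta=\frac{p\,\delta}{(1-\gamma\sqrt\delta)^2}\operatorname{diag}\big(\|\mathrm e_1^\top\hat{\mathcal G}\|_\infty^2,\dots,\|\mathrm e_p^\top\hat{\mathcal G}\|_\infty^2\big). \tag{13}$$

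*Proof.* Take a consistent model, with $\Theta$ and $d$ as in (4). The signal $\mathrm e_i^\top(\hat\Theta-\Theta)\zeta$ is the orthogonal projection of $d_i$ onto the span of the entries of $\zeta$. Hence $|\mathrm e_i^\top(\hat\Theta-\Theta)Z^{1/2}|\le\|d_i\|$. Since $\mathcal D/f=I_p-\Theta\Psi$,

$$\|\mathrm e_i^\top(\mathcal D/f-\hat{\mathcal G})\|_\infty\le\gamma\|d_i\|. \tag{14}$$

It follows that $\|d_i\|\le\sqrt\delta\,(\|\mathrm e_i^\top\hat{\mathcal G}\|_\infty+\gamma\|d_i\|)$. Solve for $\|d_i\|$ and use $\int_0^Tdd^\top dt\preceq p\operatorname{diag}(\|d_i\|^2)$. ∎

## V. Two Channels with Different Time Scales

### A. The Plant and the Experiment

Fix $M>1$ and $n\ge2$ with $M^n\ge2$. Let $\nu_1=1$, $\nu_2=M$, and

$$D_j=(s-\nu_j)^n,\qquad W_j=(s+\nu_j)^n .$$

The plant has $m=p=2$ and is given by

$$\mathcal D=\operatorname{diag}(D_1,D_2),\qquad \mathcal N=\operatorname{diag}(W_1-D_1,\,W_2-D_2). \tag{15}$$

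It is controllable because $D_j$ and $W_j$ are coprime, and all its poles are unstable. Assumption 1 holds with $\kappa=M^n$.

In this section we use Laguerre coordinates [20]. The matrix $A$ has two lower triangular $n\times n$ diagonal blocks. The $j$-th block has $\nu_j$ on its diagonal and $2\nu_j$ everywhere below it. With $\mathbf 1$ the vector of ones,

$$B=C^\top=\operatorname{diag}\big(\sqrt{2\nu_1}\,\mathbf 1,\sqrt{2\nu_2}\,\mathbf 1\big),\qquad A+A^\top=BB^\top=C^\top C. \tag{16}$$

Both Gramians of $(-A,B,C)$ equal the identity, so no state direction is weakly controllable or weakly observable. Details are in Appendix I.

The upper bounds use the following *pulse experiment*. Let $h=1/(8Mn)$, let $\pi_h=h^{-1/2}\mathbb 1_{[0,h]}$, and set $t_j=j\tau$ and $T=3\tau$ for a large parameter $\tau$. On the real line, define

$$u_j^\circ(t)=\pi_h(t-t_j),\qquad x^\circ(t)=-\int_t^\infty e^{A(t-\sigma)}Bu^\circ(\sigma)\,d\sigma .$$

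On $[0,1]$, apply the minimum-energy input that steers $x(0)=0$ to $x^\circ(1)$. On $[1,T]$, apply $u^\circ$, so that $x=x^\circ$. Each channel drifts away from zero and is returned there by one pulse.

As $\tau\to\infty$, the signals on $[0,1]$ tend to zero. The pulses have unit energy, and $|W_j/D_j-1|\le2$ on the imaginary axis. Hence, for large $\tau$,

$$\|u\|^2+\|Cx\|^2\le11,\qquad\text{so that}\qquad \delta\le11/\mathrm{SNR}. \tag{17}$$

### B. Feasibility of the LMI and Informativity of the Data

We measure the mismatch between a filter and the channels by

$$\bar g_j:=\sup_\omega\Big|\frac{W_j}{f}(\mathrm i\omega)\Big|,\qquad \underline g_j:=\inf_\omega\Big|\frac{W_j}{f}(\mathrm i\omega)\Big|,\qquad \kappa_f:=\max_j\frac{\bar g_j}{\underline g_j}.$$

The next two lemmas are proved in Appendices II-B and II-C. In both, the required size of $\tau$ is independent of $\delta$, and $v$ is any noise with $\|v\|^2\le\delta$.

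**Lemma 2.** Let $f$ have distinct real roots in $[-2M,0)$, and consider the pulse experiment with $\tau$ sufficiently large. Suppose that

$$\eta:=12\,n\,\kappa_f\sqrt{M\delta}\le1/17.$$

Then Proposition 1 applies, and (S) is feasible with the matrix (13). It is also feasible with any $\Delta\preceq18\,\delta\operatorname{diag}(\bar g_j^2)$ for which the true plant and noise satisfy (5). The same statements hold for the data $(u_j,y_j)$ of one channel, with $\kappa_f=\bar g_j/\underline g_j$.

**Lemma 3.** Consider the pulse experiment with $\tau$ sufficiently large, and suppose that

$$\epsilon:=24\,n\sqrt{M\delta}<\frac1{2400\,Mn^2}.$$

Let $(A',B',C')$ have state dimension $2n$ and a trajectory $x'$, driven by $u$, with $\|y-C'x'\|^2\le\delta$. Then $A'-B'C'$ is Hurwitz.

We can now state the separation.

**Theorem 2.** Consider the plant (15), with $M>1$, $n\ge2$, and $M^n\ge2$.

1. In every experiment with $x(0)=0$ and
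$$\mathrm{SNR}<\frac{M^{n-1}}{324\,n^2},$$
some admissible noise makes (S) infeasible for all tunings. Moreover, for every noise with $\|v\|^2\le\delta/4$, no certified $\Delta$ makes (S) feasible, and the convex hull of $\Sigma_\delta$ contains an unstabilizable model.

There is an absolute constant $c_0$ such that, for the pulse experiment with $\tau$ sufficiently large and every noise with $\|v\|^2\le\delta$, the following also hold.

2. If $\mathrm{SNR}\ge c_0n^2M^{n+2}$, then (S) is feasible with the certified bound (13) and a filter depending only on $n$ and $M$.
3. If $\mathrm{SNR}\ge c_0M^3n^6$, then $u=-y$ stabilizes every model in $\Sigma_\delta$.
4. If $\mathrm{SNR}\ge c_0Mn^2$, then (S) is feasible for each channel taken alone, with a tuning that satisfies [1, Prop. 1] and $\Delta=\delta$.

*Proof. Item 1.* Let $r=u+Cx$ and $G_j=W_j/D_j-1$. By (16), we have $\dot x=-A^\top x+Br$, a stable system starting from rest. Since $|D_j/W_j|=1$ on the imaginary axis, the gains from $r_2$ to $c_2Ax$ and from $r_1$ to $c_1A^{-1}x$ are bounded, respectively, by

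$$\|sG_2-2Mn\|_\infty\qquad\text{and}\qquad\|(G_1-G_1(0))/s\|_\infty .$$

We have $|\frac d{d\omega}G_j(\mathrm i\omega)|=2n\nu_j/(\nu_j^2+\omega^2)$ and $G_j(\infty)=0$. Integrating from infinity gives $|\omega G_2(\mathrm i\omega)|\le2Mn$. Integrating from zero gives $|G_1(\mathrm i\omega)-G_1(0)|\le2n|\omega|$. With $J=\|u\|^2+\|Cx\|^2$, it follows that

$$\|c_2Ax\|\,\|c_1A^{-1}x\|\le8Mn^2\|r_1\|\|r_2\|\le8Mn^2J .$$

Since $\kappa-1\ge M^n/2$, equation (11) yields

$$\varepsilon_\star\le\big(8nM^{(1-n)/2}+2M^{-n}\big)\sqrt J\le9nM^{(1-n)/2}\sqrt J<\sqrt\delta/2 .$$

The claim follows from Theorem 1.

*Item 2.* The polynomial $(s+1)^{\lfloor n/2\rfloor}(s+M)^{\lceil n/2\rceil}$ has mismatch $M^{\lceil n/2\rceil}$. Perturb its roots slightly to make them real and distinct, keeping $\kappa_f\le2M^{(n+1)/2}$. Apply Lemma 2 and (17).

*Item 3.* Apply Lemma 3 and (17).

*Item 4.* For channel $j$, take distinct real roots slightly to the left of $-\nu_j$. Then [1, Prop. 1] applies, $\bar g_j=1$, and $\bar g_j/\underline g_j\le2$. Apply Lemma 2 and (17). ∎

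For fixed $M$, items 1 and 2 identify the required SNR as $M^n$, up to polynomial factors in $n$. The gap between items 1 and 3 is exponential in $n$. It is also unbounded in $M$ for each fixed $n\ge5$. Item 3 assumes no knowledge of the decoupling, since $\Sigma_\delta$ includes coupled models.

### C. Remarks on the Filter Tuning

The filter in item 2 splits its poles between the two time scales. If the single-output rule of [1] is applied unchanged to (15), the exponent at least doubles.

**Proposition 2.** Consider any experiment on (15) with $v=0$ and $\mathrm{SNR}\le M^{2n}/5$. If the eigenvalues of $\Lambda$ are real and at most $-M$, and $\Delta\succeq\delta I_2$, then (S) is infeasible.

The proof is in Appendix II-D. Any bound obtained by multiplying $\delta I_2$ by the squared gain of $\mathcal D/f$ satisfies $\Delta\succeq\delta I_2$, because $\mathcal D/f\to I_2$ at infinity.

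## VI. Conclusion

For multi-output plants, a bound on the filtered measurement noise can be computed from the data when the noise is small. Under Assumption 1, no such bound is usable once the unused noise allowance exceeds $\varepsilon_\star$, and no convex enclosure of the model coefficients can replace it.

On the two-channel example, retuning lowers the required SNR from at least order $M^{2n}$ to $M^n$, up to polynomial factors. For experiments from rest, no convex enclosure improves this rate, although a polynomial SNR can suffice for stabilization. The upper bounds use an input tailored to the plant, and we have not quantified its duration. Removing the exponential loss requires nonconvex uncertainty sets or other model coordinates.

## Appendix I. Remarks on the Laguerre Realization

By (16), $A-BC=-A^\top$. The matrix determinant lemma then shows that one plus the transfer function of channel $j$ equals $W_j/D_j$. Thus $(A,B,C)$ is a minimal realization of (15). The Frobenius norm of each block of $A$ is at most $\sqrt2Mn$, so

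$$|A|\le\frac1{4h},\qquad |B|=|C|=\frac1{2\sqrt h},\qquad |e^{-At}|\le1\quad(t\ge0). \tag{18}$$

Let $\xi(t)$ solve $\dot\xi=-A\xi$ within block $j$. For each $k\le n$,

$$\tfrac d{dt}(\xi_1^2+\dots+\xi_k^2)=-2\nu_j(\xi_1+\dots+\xi_k)^2 .$$

Each partial sum therefore has $\mathcal L_2[0,\infty)$ norm at most $|\xi(0)|/\sqrt2$. Each component, being a difference of partial sums, has squared norm at most $2|\xi(0)|^2$. Since $|\xi(t)|$ is nonincreasing, we obtain

$$X:=\int_0^\infty e^{-A^\top t}e^{-At}dt\preceq2nI,\qquad |e^{-AT_0}|\le\tfrac12\quad\text{for }T_0:=8n. \tag{19}$$

## Appendix II. Technical Proofs

### A. Proof of Lemma 1

Let $\bar a=(A_{n-1})_{21}$. For $\alpha\bar a\ne1$, define

$$b(\alpha):=(A_1)_{12}+\alpha\Big(\frac{a_2}{1-\alpha\bar a}-a_1\Big).$$

If $\bar\alpha|\bar a|<1$, then

$$|b(\bar\alpha)-b(-\bar\alpha)|=2\bar\alpha\Big|\frac{a_2}{1-\bar\alpha^2\bar a^2}-a_1\Big|\ge2\bar\alpha(|a_2|-|a_1|).$$

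Otherwise, $b$ is unbounded on $[-\bar\alpha,\bar\alpha]$. In both cases we can choose $|\alpha|\le\bar\alpha$ with $\alpha\bar a\neq1$ and $|b(\alpha)|\ge\bar\alpha(|a_2|-|a_1|)$. Then $\beta^\star:=a_1/b(\alpha)$ satisfies the stated bound.

By (9), every Laurent polynomial row $\rho$ satisfies

$$\rho\star\tilde C=\big(\rho+\alpha s(\rho\mathrm e_1)\mathrm e_2^\top\big)\star C,\qquad \rho\star C_\beta=\big(\rho+\beta s^{-1}(\rho\mathrm e_2)\mathrm e_1^\top\big)\star\tilde C. \tag{20}$$

Take

$$\rho=s^{-1}\mathrm e_1^\top\mathcal D+\frac{\alpha}{1-\alpha\bar a}\mathrm e_2^\top\mathcal D,\qquad \tilde\rho=\rho-\alpha s(\rho\mathrm e_1)\mathrm e_2^\top .$$

Then $\tilde\rho\star\tilde C=\rho\star C=0$. The leading term of $\rho\mathrm e_1$ is $s^{n-1}/(1-\alpha\bar a)$, so the $s^n$ terms in $\tilde\rho$ cancel. By (8),

$$\tilde\rho=a_1s^{-1}\mathrm e_1^\top+\ell(s),$$

where $\ell$ is a polynomial row of degree less than $n$ and $\ell(0)\mathrm e_2=b(\alpha)$. The second identity in (20) gives $\sigma_\beta\star C_\beta=(s\tilde\rho)\star\tilde C=0$, which is (10).

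It remains to examine $\mathcal O(C_\beta)$. In $\mathcal O(\tilde C)$, row operations remove the added terms $\alpha c_2A^{k+1}$ for $k<n-1$. In the expansion of $c_2A^n$ in the rows of $\mathcal O(C)$, the coefficient of $c_1A^{n-1}$ is $-\bar a$. Hence

$$\det\mathcal O(\tilde C)=(1-\alpha\bar a)\det\mathcal O(C)\ne0 .$$

In $\mathcal O(C_\beta)$, row operations remove the added terms $\beta\mathrm e_1^\top\tilde CA^{k-1}$ for $k\ge1$. Only one row still depends on $\beta$, so the determinant is affine in $\beta$. It is nonzero at $\beta=0$. It vanishes at $\beta^\star$, where the coefficients of $\sigma_{\beta^\star}/s$ form a nonzero left null vector. Thus $\beta^\star$ is its only zero. ∎

### B. Proof of Lemma 2

We treat two channels. For one channel, keep a single index in every sum.

*Step 1: excitation without noise.* Complex rows $\theta$ correspond bijectively to a row $\theta_0$ and polynomials $q_j,w_j$ of degree less than $n$, through

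$$\theta\zeta=\theta_0\chi+\sum_j\Big(\frac{q_j}f(y_j+u_j)+\frac{w_j}fu_j\Big).$$

In particular, $\theta\Psi=[q_1\ \ q_2]/f$. Let $\zeta^\circ$ be the regressor for $v=0$, and let $\varphi_j\in\mathcal L_2(\mathbb R)$ be the inverse Fourier transform of

$$\frac{W_j}{f}\Big(\frac{q_j}{D_j}+\frac{w_j}{W_j}\Big).$$

Write $\|\cdot\|_2$ for the $\mathcal L_2$ norm on the whole time domain, and for the corresponding norm of a transform.

Extend the experiment by zero to negative times. It then differs from $(u^\circ,x^\circ)$ by a term that tends to zero in $\mathcal L_2(-\infty,T]$ as $\tau\to\infty$. The filter is stable, and widely separated translates are asymptotically orthogonal. Therefore

$$\lim_{\tau\to\infty}\|\theta\zeta^\circ\|^2=\|\theta_0\chi\|_2^2+\sum_j\|\varphi_j*\pi_h\|_2^2. \tag{21}$$

We claim that $\|\varphi_j*\pi_h\|_2^2\ge\frac h4\|\varphi_j\|_2^2$. On $t>0$, the function $\varphi_j$ solves $f(\frac d{dt})\varphi=0$. Let $\mathcal A$ denote differentiation on this solution space, with the $\mathcal L_2[0,\infty)$ inner product.

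The quadratic form of $\mathcal A+\mathcal A^*$ is $-|\varphi(0)|^2$. This operator has rank one, so its Frobenius norm is the modulus of its trace, which is at most $4Mn$. A Schur form of $\mathcal A$ has real diagonal, and hence $|\mathcal A|\le4Mn/\sqrt2$. Since $e^{\mathcal A\sigma}$ is a contraction, its average over $[0,h]$ differs from the identity by at most $h|\mathcal A|/2<1/2$.

For $t>0$, the signal $(\varphi_j*\pi_h)(t+h)$ is $\sqrt h$ times this average applied to $\varphi_j|_{t>0}$. The same argument applies on $t<0$ after time reversal, with $W_j$ in place of $f$. Adding the two bounds proves the claim.

Next, $q_j/D_j$ and $w_j/W_j$ are orthogonal, since their poles lie in opposite half-planes. Also $|D_j|=|W_j|$ on the imaginary axis. Thus

$$\|\varphi_j\|_2^2\ge\underline g_j^2\big(\|q_j/W_j\|_2^2+\|w_j/W_j\|_2^2\big).$$

The Laguerre functions $\sqrt{2\nu_j}(s-\nu_j)^k/(s+\nu_j)^{k+1}$, for $0\le k<n$, are orthonormal and have squared modulus at most $2$ on the axis. Hence $\|w/W_j\|_\infty^2\le2n\|w/W_j\|_2^2$ whenever $\deg w<n$.

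The limit form in (21) is therefore positive definite. Since $\theta$ ranges over a finite-dimensional space, for large $\tau$ the form $\|\theta\zeta^\circ\|^2$ is at least half of its limit for all $\theta$. Combining these bounds and using $16n/h=128Mn^2$, we obtain

$$N(\theta)^2:=\sum_j\bar g_j^2\big(\|q_j/W_j\|_\infty^2+\|w_j/W_j\|_\infty^2\big)\le128Mn^2\kappa_f^2\,\|\theta\zeta^\circ\|^2 .$$

*Step 2: the noise bound.* We have $\|\theta\Psi\|_\infty\le N(\theta)$. Hence

$$\|\theta(\zeta-\zeta^\circ)\|\le\sqrt\delta\,N(\theta)\le\eta\|\theta\zeta^\circ\| .$$

It follows that $Z\succ0$ and

$$\sqrt\delta\,N(\theta)\le2\eta\,\|\theta\zeta\|=2\eta\,|\theta Z^{1/2}|. \tag{22}$$

In particular, $\gamma\sqrt\delta\le2\eta\le1/2$, so Proposition 1 applies.

The true plant has $\|\mathrm e_j^\top\mathcal D/f\|_\infty=\bar g_j$ and $\|d_j\|\le\bar g_j\sqrt\delta$. By (14), $\|\mathrm e_j^\top\hat{\mathcal G}\|_\infty\le\frac32\bar g_j$. The matrix (13) is therefore bounded above by $\bar\Delta:=18\,\delta\operatorname{diag}(\bar g_j^2)$.

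Now let $\Delta\preceq\bar\Delta$ satisfy (5) for the true parameter $\Theta^\star=[H_0^\star\ \ H^\star]$. Applying (6) to $\Theta$ and $\Theta^\star$ shows that every $\Theta\in\mathcal E$ has the form

$$\Theta=\Theta^\star+2\bar\Delta^{1/2}UZ^{-1/2},\qquad |U|\le1. \tag{23}$$

*Step 3: a robust gain.* Let $-\lambda$ be a root of $f$. Choose a row $\varrho$ with $\varrho(sI-\Lambda)^{-1}\Gamma=1/(s+\lambda)$. For $k>0$, set

$$K=-H^\star-k\,[\,I_2\otimes\varrho\ \ \ I_2\otimes\varrho\,],\qquad A_K=F+LH^\star+GK .$$

Write $\hat z=\operatorname{col}(\hat z_y,\hat z_u)$. Under $A_K$, the sum $\hat z_y+\hat z_u$ evolves autonomously, with characteristic polynomial $f(s)(s+\lambda+k)/(s+\lambda)$ in each channel. On the invariant subspace where this sum vanishes, (3) gives the characteristic polynomial $W_j$ in channel $j$. Thus $A_K$ is Hurwitz.

Consider $\dot{\hat z}=A_K\hat z+Le$, and put $y=H^\star\hat z+e$ and $u=K\hat z$. In the Laplace domain,

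$$u+y=\frac{s+\lambda}{s+\lambda+k}\,e,\qquad D_j(u_j+y_j)-W_ju_j=fe_j .$$

The transfer function from $e_j$ to $\theta\operatorname{col}(0,\hat z)$ is therefore

$$\frac{q_j+w_jD_j/W_j}{f}\cdot\frac{s+\lambda}{s+\lambda+k}-\frac{w_j}{W_j}.$$

The first factor is stable and strictly proper. Hence the first term tends to zero in $\|\cdot\|_\infty$ as $k\to\infty$, uniformly for bounded $\theta$. Put $B_e=2L\bar\Delta^{1/2}$ and $C_e=Z^{-1/2}\operatorname{col}(0,I)$. By (22),

$$\limsup_{k\to\infty}\|C_e(sI-A_K)^{-1}B_e\|_\infty\le\sup_{\theta\ne0}\frac{2\sqrt{18\delta}\,N(\theta)}{|\theta Z^{1/2}|}\le4\sqrt{18}\,\eta<1 .$$

For large $k$, the strict bounded real lemma [21] gives $P\succ0$ with

$$A_KP+PA_K^\top+B_eB_e^\top+PC_e^\top C_eP\prec0 .$$

By (23), the closed-loop matrices in (7) have the form $A_K+B_eUC_e$ with $|U|\le1$. Completion of squares gives (7), and [1, Thm. 1] shows that (S) is feasible. ∎

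### C. Proof of Lemma 3

The argument is a continuous-time version of the perturbation analysis of Ho–Kalman realization [22]. Let $e=C'x'-Cx$, so that $\|e\|\le2\sqrt\delta\le\epsilon<1/16$. Take $\tau>3T_0+1$, with $T_0$ from (19).

*Step 1: common coordinates.* Let $\Phi=h^{-1}\int_0^he^{-A\sigma}d\sigma$. By (18), $|\Phi-I|\le1/8$. For $\sigma\in[0,T_0]$, define

$$\Xi(\sigma)=[\,x(t_1-\sigma)\ \ \ x(t_2-\sigma)\,],$$

and define $\Xi'$ likewise from $x'$. As $\tau\to\infty$, we have $\Xi(\sigma)\to-\sqrt h\,e^{-A\sigma}\Phi B$ uniformly. By (16) and (19),

$$V:=\int_0^{T_0}\Xi\,\Xi^\top d\sigma\ \to\ h\,\Phi\big(I-e^{-AT_0}e^{-A^\top T_0}\big)\Phi^\top\succeq\tfrac34\big(\tfrac78\big)^2hI .$$

Thus $V\succeq\frac h2I$ for large $\tau$. Set $S=(\int_0^{T_0}\Xi'\Xi^\top d\sigma)V^{-1}$.

Given $\xi\in\mathbb R^{2n}$, let $g=\Xi^\top V^{-1}\xi$. Then $\xi=\int\Xi g$, $S\xi=\int\Xi'g$, and $\int|g|^2\le2|\xi|^2/h$. The input vanishes on the two disjoint intervals $(t_j-3T_0,t_j)$. Hence, for $t\in[0,2T_0]$,

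$$C'e^{-A't}S\xi-Ce^{-At}\xi=\sum_j\int_0^{T_0}e(t_j-\sigma-t)\,g_j(\sigma)\,d\sigma .$$

The Minkowski and Cauchy–Schwarz inequalities give

$$\big\|(C'e^{-A'\cdot}S-Ce^{-A\cdot})\xi\big\|_{\mathcal L_2[0,2T_0]}\le2\sqrt\delta\sqrt{2T_0/h}\,|\xi|\le\epsilon|\xi|. \tag{24}$$

Let $O\xi$ be the restriction of $Ce^{-At}\xi$ to $[0,T_0]$. Its squared $\mathcal L_2$ norm is $|\xi|^2-|e^{-AT_0}\xi|^2\ge\frac34|\xi|^2$. By (24), $S$ is injective and hence invertible. Change the primed coordinates so that $S=I$. Then the corresponding signal $O'\xi$ has norm at least $|\xi|/2$.

*Step 2: the matrices are close.* For $\sigma\in[0,T_0]$,

$$O'(e^{-A'\sigma}-e^{-A\sigma})=(O'e^{-A'\sigma}-Oe^{-A\sigma})+(O-O')e^{-A\sigma}.$$

Both terms on the right have norm at most $\epsilon$ by (24). Therefore

$$|e^{-A'\sigma}-e^{-A\sigma}|\le4\epsilon\qquad(0\le\sigma\le T_0). \tag{25}$$

Defining $\Phi'$ from $A'$, we get $|\Phi'-\Phi|\le4\epsilon$ and $|\Phi'^{-1}|\le2$. We have $hA\Phi=I-e^{-Ah}$, and likewise with primes. Also, (24) gives $|C'\Phi'-C\Phi|\le\epsilon/\sqrt h$. Together with (18), these yield

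$$|A'-A|\le10\epsilon/h,\qquad |C'-C|\le6\epsilon/\sqrt h .$$

For $t\in\{t_j,\ t_j+h+T_0\}$, the input vanishes on $(t-T_0,t)$, so

$$O'(x'(t)-x(t))=e(t-\cdot)+(O-O')x(t).$$

Each channel of $x(t)$ has norm at most $\sqrt h\,|B|=1/2$. Hence $|x(t)|\le1$ and $|x'(t)-x(t)|\le4\epsilon$. Variation of constants gives

$$\sqrt h\,\Phi B\mathrm e_j=e^{-Ah}e^{-AT_0}x(t_j+h+T_0)-x(t_j),$$

and likewise with primes. Subtracting and using (25), we obtain $\sqrt h\,|(\Phi'B'-\Phi B)\mathrm e_j|\le20\epsilon$. It follows that $|B'-B|\le62\epsilon/\sqrt h$.

*Step 3: stability.* Since $|C'|\le1/\sqrt h$ and $A-BC=-A^\top$, we can write

$$A'-B'C'=-A^\top+E,\qquad |E|\le75\epsilon/h=600Mn\epsilon<\frac1{4n}.$$

The matrix $X\succ0$ in (19) satisfies $A^\top X+XA=I$ and $|X|\le2n$. Thus

$$(-A^\top+E)X+X(-A^\top+E)^\top=-I+EX+XE^\top\prec0,$$

and $A'-B'C'$ is Hurwitz. ∎

### D. Proof of Proposition 2

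Since $v=0$, we have $y=\Theta^\star\zeta$. Set the first rows of $A_0$ and $B_0$ to zero. Let $H$ correspond to the resulting model through (3), and put $\Theta=[H_0^\star\ \ H]$. Then

$$y-\Theta\zeta=\mathrm e_1\,\frac1f\Big(\big(1-(-1)^n\big)u_1-(-1)^ny_1\Big).$$

Because $|f(\mathrm i\omega)|\ge M^n$, this residual has energy at most $5M^{-2n}(\|u\|^2+\|y\|^2)\le\delta$. Thus $\Theta\in\mathcal E$.

Evaluating (3) at $s=0$ shows that the row $q=\mathrm e_1^\top HF^{-1}$ satisfies $qL=-\mathrm e_1^\top$ and $qG=0$. Hence $q\ne0$ and $q(F+LH+GK)=0$ for every $K$, so (7) fails. If $Z\succ0$, then (S) is infeasible by [1, Thm. 1]. If $Z$ is singular, its lower right block already makes (S) infeasible. ∎
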